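# When a Dedicated Server Hurts Its Own Source in a Status Update System with a Shared Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ generate-at-will sources, each with a dedicated exponential server and access to one shared exponential server. An age-agnostic scheduler divides the shared server so as to minimize the weighted age of information (AoI). We ask whether a source benefits from its own dedicated server, and find that it often does not.

Under the optimal probabilistic scheduler, for every $N$, a source that uses both servers at a combined rate of at most one sixth of the shared rate would be strictly fresher without its dedicated server. Faster dedicated servers can raise a source's AoI by a factor approaching $2/\sqrt3$, and no more.

For $N\to\infty$, with comparable weights and a total dedicated rate at most a constant times the shared rate, we find the AoI of every individual source under the optimal probabilistic and cyclic schedulers. In this regime the sharp factor for cyclic scheduling is $\sqrt{8/3}$. If sources may switch their servers off, the price of anarchy of pure equilibria in the same regime is $9/5$ for probabilistic and $8/(5+7e^{-4})$ for cyclic scheduling.

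Finally, for every $N$, we construct a probabilistic scheduler under which a faster dedicated server never hurts any source. It is within $0.52\%$ of the optimal probabilistic scheduler.

## I. Introduction

The AoI of a source is the time since the generation of its freshest delivered update [2]. A second path to the monitor is a standard way to reduce it [3], [4]. Liyanaarachchi, Ulukus and Akar [1] introduced a hybrid system in which each source has a dedicated server and all sources share one more. The dedicated server may be a direct link or a local processor, and the shared one a relay or an edge server. They found the optimal probabilistic scheduler and proposed cyclic schedulers that improve on it.

For a fixed schedule, a dedicated server can only lower the AoI of its source. However, the optimal schedule depends on the dedicated rates. A source with a faster dedicated server receives fewer shared slots, and possibly none. The weighted AoI improves, but the owner of the server need not share in the gain. This leads to our question: *once the scheduler has reacted, is a source better off for having its dedicated server?*

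In the large systems that we study, the answer to first order is yes only if the dedicated server alone would beat what the source gets from the shared server alone. Such a source receives a negligible share of the shared server. Hence, the sources that make substantial use of both paths are all hurt by having two.

Our contributions are the following.

- For the optimal probabilistic scheduler with arbitrary $N$, weights and rates, we give a simple sufficient condition for the effect and prove the sharp bound $2/\sqrt3$ on its size (Theorem 1).
- For large systems with comparable weights and bounded total dedicated rate, we show that one explicit curve per scheduler class gives the effect on every source (Theorem 2). This covers the optimal cyclic scheduler, whose pattern is not known.
- For the same systems, we find the sharp price of anarchy of pure equilibria when sources can switch their dedicated servers off (Theorem 3).
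- We construct a probabilistic scheduler that removes the effect in every system, at a cost below $0.52\%$ relative to the optimal probabilistic one (Theorem 4).

Section II reviews earlier work. Sections III–V give the model, the policies and the AoI expressions. Sections VI and VII treat the optimal schedulers, and Section VIII constructs the new one. Examples appear in Section IX, conclusions in Section X, and proofs in the appendices.

## II. Related Work

Path diversity is analyzed in [3] for random arrivals, in [4] for two generate-at-will servers, and in [5] for merging streams. We use the standard observation that the age over parallel channels is the minimum of the per-channel ages; see, e.g., [6]. In these works, no scheduler reassigns capacity to other sources when a path is added.

Cyclic AoI scheduling of a single server is solved for two sources in [7] and treated heuristically at scale in [8]. The evenly spaced lower bound is classical in periodic scheduling [9]. Approximation schemes are known for the related problems of data broadcast [10] and recharging bandits [11]. Our pattern construction combines round robin within groups of similar sources, as in [10], with randomly shifted arithmetic progressions, as in [11]. A $(1+\varepsilon)$ guarantee on the weighted sum does not determine the AoI of one source among $N$. For that purpose we prove a relative gap of $O(N^{-4/3})$.

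AoI games have been studied in which sources choose sampling rates [12], attempt probabilities [13] or offloading decisions [14]. As in Braess's paradox [15], the players there interact through congestion. Theorems 1 and 2 involve no selfish behavior at all.

The underlying ideas have precedents in economics. Arrow [16] asked when a utilitarian allocation leaves more able recipients better or worse off. Aumann and Peleg [17] and Postlewaite [18] studied gains from destroying or withholding an endowment. Kalai [19] obtained monotonicity by equalizing weighted utilities, which is the idea behind Section VIII.

The nearest work is [1], from which we take the model, both scheduler classes, and the convex program for the probabilistic scheduler. Its optimization results concern the weighted AoI. To our knowledge, the response of an individual AoI to the dedicated rates under these optimal schedulers has not been studied.

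## III. System Model

There are $N\ge2$ sources with weights $w_n>0$, where $\sum_n w_n=1$. Service times are independent and exponential, with rate $\mu$ at the shared server and $\mu_n$ at the dedicated server of source-$n$. Every server takes a fresh sample as soon as it becomes free. The monitor keeps the freshest sample of each source.

We choose the time unit so that $\mu=1$, and write $a_n=\mu_n/\mu\ge0$. The value $a_n=0$ means that source-$n$ has no dedicated server. A *slot* is one service of the shared server. Let $A_n$ be the average AoI of source-$n$. The scheduler minimizes the weighted AoI $\sum_n w_nA_n$.

We write $A_n^0$ for the AoI of source-$n$ when $a_n$ is replaced by $0$ and the scheduler is optimized again within the same class. The dedicated server *hurts* its source if $A_n>A_n^0$.

For the large-system results, we fix $K\ge1$ and call a system *$K$-regular* if
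$$\frac1K\le Nw_n\le K\quad\text{for all }n,\qquad \sum_n a_n\le K .$$
Removing dedicated servers preserves regularity. Asymptotic notation refers to $N\to\infty$ with $K$ fixed. It is uniform over all $K$-regular systems, all sources, and all choices of optimal scheduler. The letters $c$ and $C$ denote positive constants that depend only on $K$.

## IV. Scheduling Policies

For both classes, $x_n$ is the *share* of source-$n$, that is, the fraction of slots it receives.

### A. Probabilistic Scheduler

A probabilistic scheduler (PS) gives each slot independently to source-$n$ with probability $x_n$.

### B. Cyclic Scheduler

A cyclic scheduler (CS) repeats a finite pattern, from which some sources may be absent. We do not assume that the infimum of the weighted AoI over patterns is attained. In asymptotic statements, an *optimal CS* is any pattern within $N^{-1/3}$ of the infimum. Every exact minimizer is therefore covered.

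## V. AoI Analysis

Fix a source with dedicated rate $a$. Its age is the minimum of the ages that the two servers would produce separately. These are independent, because the scheduler is age-agnostic.

In steady state, the dedicated age is the elapsed part of the current service plus the previous service time. Its tail is $F(at)$, where $F(t)=(1+t)e^{-t}$.

If the last completed slot of the source lies $k\ge1$ slots before the current one, the shared age is Erlang of order $k+1$. The probability that $k>i$ is the frequency $v_i$ of windows of $i$ consecutive slots that miss the source, with $v_0=1$. Integrating the product of the two tails gives
$$A_n=s_1+\sum_{i\ge0}s_{i+2}\,v_i, \tag{1}$$
where
$$s_j=\int_0^\infty F(at)\frac{t^{j-1}e^{-t}}{(j-1)!}\,dt=\frac{1}{(1+a)^j}\Big(1+\frac{ja}{1+a}\Big).$$
The numbers $s_j$ are nonincreasing in $j$ and in $a$, and
$$e^{-aj}\le s_j\le1,\qquad \sum_{j\ge1}s_j=\frac2a,\qquad \sum_{j\ge1}(j-1)s_j=\frac3{a^2}. \tag{2}$$
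In particular, $A_n\le2/a$, with equality for a source that receives no slots.

### A. Probabilistic Scheduler AoI

Here $v_i=(1-x)^i$. Put $y=x+a$, $r=a/(1+a)$ and $\alpha=1-r^2$. Summing (1) recovers the closed form of [1]:
$$A_n=\Phi_P(x,a)=\alpha+\frac\alpha y+\frac r{y^2}. \tag{3}$$

### B. Cyclic Scheduler AoI

Let the pattern have length $m$, and let $g_1,\dots,g_k$ be the cyclic distances between successive slots of the source. Then $v_i=\frac1m\sum_l(g_l-i)^+$, so
$$A_n=s_1+\frac1m\sum_{l=1}^kQ(g_l),\qquad Q(g)=\sum_{i\ge0}s_{i+2}(g-i)^+ . \tag{4}$$
Since $Q$ is convex and $x=k/m$, Jensen's inequality gives
$$A_n\ge\Phi_C(x,a):=s_1+\sum_{i\ge0}s_{i+2}(1-ix)^+ . \tag{5}$$
Equality holds if the distances differ by at most one, and also if $x=0$.

Let $\Phi$ stand for $\Phi_P$ or $\Phi_C$. It is convex and decreasing in $x$. By (2), the magnitude $M(x,a)$ of either one-sided slope satisfies
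$$M(x,a)\le\min\{1/x^2,\ 3/a^2\}. \tag{6}$$
Define
$$L=\min\Big\{\sum_nw_n\Phi(x_n,a_n):\ x_n\ge0,\ \sum_nx_n=1\Big\}. \tag{7}$$
This is the optimal weighted AoI for PS, and a lower bound for CS.

## VI. Optimal Probabilistic Scheduler

For PS, $M=\alpha/y^2+2r/y^3$. The unique solution of (7) is characterized by a multiplier $\lambda$ with
$$w_nM(x_n,a_n)\le\lambda,\quad\text{with equality if }x_n>0. \tag{8}$$
Thus the scheduler equalizes weighted slopes, whereas a source cares about its age. To relate the two, write
$$\Phi_P=\alpha+\sqrt\alpha\,G,\qquad G(x,a)=\frac{\alpha/y+r/y^2}{\sqrt\alpha}.$$
Since $\alpha a\ge r$, the number $u=r/(\alpha y)$ lies in $[0,1]$. Therefore,
$$1\le\frac{G^2}{M}=\frac{(1+u)^2}{1+2u}\le\frac43 . \tag{9}$$
The lower end corresponds to a source without a dedicated server. This leads to our first result, which is proved in Appendix A.

**Theorem 1.** *Consider the optimal PS, with any $N\ge2$ and any weights and rates.*

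*(a) If any of the dedicated rates are increased, the new AoI of each source is less than $2/\sqrt3$ times its old AoI. The constant cannot be lowered, even for $N=2$.*

*(b) If $a_n>0$, $x_n>0$ and $a_n+x_n\le1/6$, then $A_n>A_n^0$.*

For example, take twelve identical sources with $0<\mu_n\le\mu/12$. Each of them is hurt by its own dedicated server.

## VII. Optimal Schedulers in Large Systems

### A. AoI of Each Source

When $x$ and $a$ are small, $\Phi$ is a Riemann sum for
$$\varphi(x,a)=\int_0^\infty F(at)\,\chi(xt)\,dt .$$
The kernel $\chi$ and the associated constants are listed in Table I.

**Table I. Constants of the two scheduler classes.**

| | $\chi(t)$ | $\gamma=\int_0^\infty\chi$ | $z_*=\sqrt{3\gamma}$ | $\kappa=2/z_*$ | $R=1/\varphi(\gamma,2)$ |
|---|---|---|---|---|---|
| PS | $e^{-t}$ | $1$ | $\sqrt3$ | $2/\sqrt3\approx1.155$ | $9/5$ |
| CS | $(1-t)^+$ | $1/2$ | $\sqrt{3/2}$ | $\sqrt{8/3}\approx1.633$ | $8/(5+7e^{-4})\approx1.560$ |

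The function $\varphi$ is homogeneous of degree $-1$ and strictly convex in $x$. For $z\ge0$, define
$$d(z)=\arg\min_{d\ge0}\{\varphi(\gamma d,z)+d\},\qquad h(z)=\varphi(\gamma d(z),z). \tag{10}$$
Since $\varphi(\gamma d,0)=1/d$, we have $d(0)=h(0)=1$. Since $-\partial_x\varphi(0,z)=3/z^2$, we have
$$d(z)=0,\qquad h(z)=2/z\qquad\text{for }z\ge z_* .$$

On $(0,z_*)$, the first-order condition gives both curves in parametric form. For PS, with $u=z/(d+z)\in(0,1)$,
$$z=u\sqrt{1+2u},\qquad d=(1-u)\sqrt{1+2u},\qquad h=\frac{1+u}{\sqrt{1+2u}}. \tag{11}$$
For CS, with $t=2z/d\in(0,\infty)$,
$$z=\sqrt{I(t)/2},\qquad d=2z/t,\qquad h=P(t)/z, \tag{12}$$
where
$$I(t)=\int_0^t\tau F(\tau)\,d\tau=3-(t^2+3t+3)e^{-t},$$
$$P(t)=\int_0^t\Big(1-\frac\tau t\Big)F(\tau)\,d\tau=2-\frac3t+\Big(1+\frac3t\Big)e^{-t}.$$
The shape of the curves is established in Appendix B.

**Lemma 1.** *For both classes, $d$ and $h$ are continuous. On $[0,z_*]$, $d$ decreases from $1$ to $0$, and $h$ increases strictly from $1$ to $\kappa$. Hence $h(z)>1$ exactly when $0<z<2$.*

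Our main result says that these curves describe every source. Its proof is in Appendix C.

**Theorem 2.** *In $K$-regular systems, under the optimal PS or an optimal CS, every source satisfies $A_n^0=\Theta(N)$ and*
$$\frac{A_n}{A_n^0}=(1+o(1))\,h(a_nA_n^0),\qquad x_n=\frac{\gamma\,d(a_nA_n^0)}{A_n^0}+o(1/N).$$

Three consequences follow from Lemma 1.

1. To first order, the dedicated server helps only if $2/a_n<A_n^0$. The left side is the AoI that it achieves alone.
2. Fix $\delta>0$. There is $\delta'>0$ such that, for large $N$, every source with $a_n\ge\delta/N$ and $x_n\ge\delta/N$ has $A_n\ge(1+\delta')A_n^0$.
3. We have $A_n/A_n^0\le\kappa+o(1)$, and this is sharp. Take equal weights and no other dedicated servers, so that $A_n^0\sim\gamma N$, and let $a_n=z_*/(\gamma N)$.

The mechanism is easiest to see for PS. There, the marginal value $-\partial_x\varphi$ of shared service is half the second moment of the limiting age. A dedicated server shortens the tail of the age. The scheduler then withdraws slots until the second moment is restored, and the mean ends up higher than before.

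### B. Self-Interested Sources

Suppose that each source chooses whether to keep its dedicated server on, with the aim of minimizing its own AoI. The scheduler is then optimized for the active rates. For CS, fix any choice of optimal pattern for each on/off profile. Let $J_{\rm on}$ be the weighted AoI when all servers are on. Appendix D proves the following.

**Theorem 3.** *Let $R$ be as in Table I.*

*(a) In $K$-regular systems, every pure Nash equilibrium has weighted AoI at most $(R+o(1))J_{\rm on}$.*

*(b) Let $w_n=1/N$ and $a_n=z/(\gamma N)$ for a fixed $z\in(0,2)$. For large $N$, switching off is strictly dominant for every source. The ratio of the resulting weighted AoI to $J_{\rm on}$ tends to $1/\varphi(\gamma,z)$.*

*Letting $z\to2$ shows that $R$ is sharp for every $K\ge4$.*

In (b), all dedicated servers are abandoned even though they cost nothing to run.

## VIII. Monotone Scheduler Construction

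The effect disappears if we equalize $w_nG^2$ in place of $w_nM$. The *monotone PS* is the probability vector for which there is a level $\nu$ with
$$\sqrt{w_n}\,G(x_n,a_n)\le\nu,\quad\text{with equality if }x_n>0. \tag{13}$$
Explicitly, $x_n=(y_n-a_n)^+$, where $y_n$ is the positive root of
$$\nu\sqrt{\alpha_n/w_n}\;y^2=\alpha_ny+r_n .$$
The sum $\sum_nx_n$ is continuous in $\nu$, runs from $\infty$ to $0$, and decreases strictly while positive. Hence the vector is unique and can be found by bisection on $\nu$. Its guarantees are proved in Appendix E.

**Theorem 4.** *For any $N\ge2$ and any weights and rates, the monotone PS has the following properties.*

*(a) Increasing any of the dedicated rates does not increase the AoI of any source.*

*(b) Its weighted AoI is at most $\frac12+\frac7{8\sqrt3}<1.0052$ times that of the optimal PS.*

In particular, no source or group of sources gains by slowing down or switching off dedicated servers.

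## IX. Numerical Results

All values in this section are evaluated from the formulas above.

First, let $N=2$, $a_2=0$ and $w_1/w_2=1/1200$. Table II compares $a_1=0$ with $a_1=1/20$.

When $a_1=1/20$, the slope of source-1 is below $3/a_1^2=1200$ and that of source-2 is at least $1$. Both optimal schedulers therefore stop serving source-1.

When $a_1=0$, the slopes of $\Phi_C(\cdot,0)$ on the two sides of $1/49$ have magnitudes $1225$ and $1176$. The slope at $48/49$ has magnitude $1$. Hence $x_1=1/49$ solves (7). The pattern $[1,2,\dots,2]$ of length $49$ attains (5) for both sources, so it is exactly optimal.

**Table II. AoI of source-1.**

| Scheduler | $a_1=0$ | $a_1=1/20$ | Ratio |
|---|---|---|---|
| Optimal PS | 36.64 | 40 | 1.09 |
| Optimal CS | 26 | 40 | 1.54 |
| Optimal PS shares, evenly spaced | 19.32 | 40 | 2.07 |
| Monotone PS | 36.64 | 35.74 | 0.98 |

The third row is an idealized version of the probability aided cyclic scheduler of [1]. Under it, acquiring the dedicated server more than doubles the AoI of its owner.

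Next, take $N$ identical sources with $a_n=3/N$ under an optimal CS. With all servers on, each AoI is asymptotically $NP(3)/3\approx0.367N$. By Theorem 3(b), every source switches off when $N$ is large, and each AoI rises to about $0.5N$.

## X. Conclusion

A scheduler that minimizes the weighted AoI can take more from a source than its dedicated server provides. We found the sharp size of this effect for the optimal PS in all systems, and for the optimal CS in large regular systems. In the latter regime we also found the loss caused by self-interested sources. A small change to the water-filling rule removes the effect for PS.

We have not proved an upper bound for the optimal CS outside large regular systems. In particular, we do not know whether $\sqrt{8/3}$ bounds the effect for all $N$ and all weights. A nearly optimal monotone CS, non-exponential service times and age-aware schedulers also remain to be studied.

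## Appendix A: Proof of Theorem 1

**Part (a).** Primes denote quantities after the increase. By (1), $M=\sum_i i\,s_{i+2}(1-x)^{i-1}$, which decreases strictly in $x$ and is nonincreasing in $a$.

Some source $j$ has $x_j'>0$ and $x_j'\ge x_j$. By (8),
$$\lambda'=w_jM(x_j',a_j')\le w_jM(x_j,a_j)\le\lambda. \tag{14}$$
If $x_n=0$, then $A_n'\le2/a_n'\le2/a_n=A_n$. Otherwise, (8) and (14) give $M_n'\le M_n$. Since also $\alpha_n'\le\alpha_n$, (9) yields
$$A_n'\le\alpha_n+\tfrac2{\sqrt3}\sqrt{\alpha_nM_n}<\tfrac2{\sqrt3}\big(\alpha_n+\sqrt{\alpha_n}\,G_n\big)=\tfrac2{\sqrt3}A_n .$$

For sharpness, let $N=2$, $a_2=0$ and $w_1/w_2=\varepsilon$. Then (8) gives $A_1^0=2+\varepsilon^{-1/2}$. For $a_1=\sqrt{3\varepsilon}$, (6) gives $w_1M(0,a_1)\le w_2=w_2M(1,0)$. Thus $x_1=0$ and $A_1=2/\sqrt{3\varepsilon}$. The ratio tends to $2/\sqrt3$ as $\varepsilon\to0$.

**Part (b).** The superscript $0$ refers to the system with $a_n=0$. We first show that
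$$A_n^0\le2+(1-x_n)\sqrt{M(x_n,a_n)}. \tag{15}$$
We have $A_n^0=1+1/x_n^0$, so we may assume $x_n^0<1$. Choose $j\ne n$ with
$$x_j^0>0,\qquad \frac{x_j^0}{1-x_n^0}\ge\frac{x_j}{1-x_n}.$$
Such a $j$ exists because both sides define probability vectors over $j\ne n$.

By (14), $\lambda^0\ge\lambda$, and so $x_j^0\le x_j$ by (8). Since $\alpha a\ge r$,
$$\partial_x(x^2M)=2x\,[\alpha ay+r(3a-y)]/y^4\ge0 .$$
It follows that $\lambda^0(x_j^0)^2\le\lambda x_j^2$, and hence $\sqrt{\lambda^0}(1-x_n^0)\le\sqrt\lambda(1-x_n)$. Substituting $\lambda^0=w_n/(x_n^0)^2$ and $\lambda=w_nM(x_n,a_n)$ proves (15).

Now drop the index $n$. Put $b=r/y\in(0,1)$, $q=\sqrt{1+2b}\in(1,\sqrt3)$ and $E=r^2(1+y)$. Using $a=r+r^2(1+a)$, we have
$$y(A-2)=1+b-y-E,\qquad y\sqrt M\le q,\qquad 1-x\le1-y+by+E .$$
Substituting $b=(q^2-1)/2$ and $r=by$, we obtain from (15)
$$y(A-A^0)\ge\frac{(q-1)^2}{2}\Big[1-y(q+2)-\tfrac12y^2(1+y)(q+1)^3\Big].$$
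For $y\le1/6$ and $q\le\sqrt3$, the bracket exceeds $1-0.623-0.331>0$. ∎

## Appendix B: Proof of Lemma 1

In (11) and (12), $z$ increases strictly with the parameter. The triple $(z,d,h)$ tends to $(0,1,1)$ and $(z_*,0,\kappa)$ at the two ends, which gives continuity.

For PS, the derivatives of $d$ and $h$ in $u$ are $-3u(1+2u)^{-1/2}<0$ and $u(1+2u)^{-3/2}>0$.

For CS, $d^2=2\int_0^1\sigma F(t\sigma)\,d\sigma$ decreases in $t$. Next, $h^2=2P^2/I$, with $P'=I/t^2$ and $I'=tF$. It therefore suffices to prove $2I^2>t^3FP$. Put
$$W=\frac{t^2(1+t)}2,\qquad V=3\sum_{k\ge4}\frac{t^k}{k!}.$$
Then $e^tI=W+V$ and $te^tP=W+\sum_{k\ge4}(2k-3)t^k/k!$. Consequently,
$$e^{2t}\Big(I^2-\tfrac12t^3FP\Big)=V^2-W\sum_{k\ge4}(2k-9)\frac{t^k}{k!}.$$
This series starts with $t^6/48+t^7/60$. For $j\ge8$, the coefficient of $t^j/j!$ is
$$9\sum_{k=4}^{j-4}\binom jk-\frac{j(j-1)}2\big[(2j-13)+(j-2)(2j-15)\big].$$
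Using $\binom jk\ge\binom j4$ and $2j-13\le2(j-2)$, this is at least
$$j(j-1)(j-2)\Big[\tfrac{15}8(j-7)-\big(j-\tfrac{13}2\big)\Big]>0 .$$
Hence the series is positive for $t>0$. ∎

## Appendix C: Proof of Theorem 2

We show that the optimal weighted AoI is $L+o(1)$, while a source with AoI of order $N$ contributes $\Theta(1)$ to it. This forces every source to be nearly optimal for its own Lagrangian problem.

Let $x^*$ solve (7), with multiplier $\lambda$. Then $x_n^*$ attains
$$\theta_n=\min_{0\le x\le1}\{w_n\Phi(x,a_n)+\lambda x\},\qquad\text{and}\qquad L=\sum_n\theta_n-\lambda .$$
Since $\ln(1+a)\ge a/(1+K)$ for $a\le K$, we also have
$$s_j\le(1+aj)e^{-aj/(1+K)}\le C(1+aj)^{-3}. \tag{16}$$

**Step 1: Size of the multiplier.** Let $y=x+a\le1/2$. For $1\le i<1/y$, we have $s_{i+2}\ge e^{-2}$, $(1-x)^{i-1}\ge1/4$ and $ix<1$. Keeping these terms of the slope gives $M(x,a)\ge c/y^2$ for both classes.

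Some source has $x_n^*+a_n\le(K+1)/N$, so $\lambda\ge cN$ for large $N$. Some source has $x_n^*\ge1/N$, so $\lambda\le KN$ by (6). Applying the two slope bounds to every source now gives
$$\lambda=\Theta(N),\qquad x_n^*\le C/N,\qquad x_n^*+a_n\ge c/N. \tag{17}$$

**Step 2: A cyclic pattern with weighted AoI $L+O(N^{-1/3})$.** Let $m=\lceil N^{5/3}\rceil$. Choose $k_n\in\{\lfloor mx_n^*\rfloor,\lceil mx_n^*\rceil\}$ with $\sum_nk_n=m$. By (17), $B=\max_nk_n=O(N^{2/3})$.

We first bound the rounding loss. On the closed interval between $x_n^*$ and $k_n/m$, we have $x+a_n\ge c/N$ after decreasing $c$. The slope of $\Phi_C$ changes only at the points $x=1/i$, where it jumps by $i\,s_{i+2}$. At such a point of the interval, $1+a_ni\ge ci/N$. By (16), the jump is at most $C\min\{N,N^3/i^2\}$.

The interval has length at most $1/m$, and $i^{-2}\le2\big(\frac1i-\frac1{i+1}\big)$. We bound the jump with the largest $i$, if there is one, by $CN$, and telescope the others. The jumps then total at most $C(N+N^3/m)$.

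If $k_n/m\ne x_n^*$, then $x_n^*$ is an interior minimizer of $w_n\Phi_C+\lambda x$, so $0$ is a subgradient there. Rounding therefore raises this function by at most $Cw_n(N+N^3/m)/m$. Summing over $n$,
$$\sum_nw_n\Phi_C(k_n/m,a_n)\le L+O(N^{-1/3}). \tag{18}$$

We now place the slots. For $1\le j\le B$, let group $j$ consist of the $N_j$ sources with $k_n=j$. Put $jN_j$ equally spaced points on a circle of length one, and label them cyclically with the members of the group. Rotate each group by an independent uniform amount. Reading all labels around the circle gives a pattern of length $m$.

Two successive points of a source in group $j$ bound a half-open arc of length $1/j$. Their distance $g$ in the pattern is the number of points in that arc. Condition on the rotation of group $j$. That group contributes exactly $N_j$ points. Each other group $j'$ independently contributes one of two adjacent integers, with mean $j'N_{j'}/j$. Hence
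$$\mathbb E g=m/j,\qquad \operatorname{Var}g\le B/4 .$$

Let $Q_0(g)=\sum_{i\ge0}(g-i)^+$. This function is at least $g(g+1)/2$, with equality at the integers. Also, $Q_0-Q$ is convex because $s_j\le1$. By Jensen's inequality,
$$\mathbb EQ(g)-Q(\mathbb Eg)\le\mathbb EQ_0(g)-Q_0(\mathbb Eg)\le\tfrac12\operatorname{Var}g\le B/8 .$$
By (4), we get $\mathbb EA_n\le\Phi_C(k_n/m,a_n)+k_nB/(8m)$. This also holds when $k_n=0$. The weighted sum of the last terms is at most $KB/(8N)=O(N^{-1/3})$. Together with (18), this shows that some choice of rotations gives the required pattern.

**Step 3: Individual sources.** Let $x_n$ and $A_n$ belong to an optimal scheduler. By Step 2 for CS, and trivially for PS,
$$\sum_nw_n\big[A_n-\Phi(x_n,a_n)\big]+\sum_n\big[w_n\Phi(x_n,a_n)+\lambda x_n-\theta_n\big]=O(N^{-1/3}).$$
All brackets are nonnegative. Thus, for every $n$,
$$A_n=\Phi(x_n,a_n)+o(N),\qquad w_n\Phi(x_n,a_n)+\lambda x_n\le\theta_n+o(1). \tag{19}$$

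Define
$$\ell_n=\sqrt{\gamma\lambda/w_n}=\Theta(N),\qquad z_n=a_n\ell_n,\qquad \hat x_n=\gamma d(z_n)/\ell_n .$$
For $x=\gamma d/\ell_n$, homogeneity gives
$$w_n\varphi(x,a_n)=w_n\ell_n\,\varphi(\gamma d,z_n),\qquad \lambda x=w_n\ell_n\,d. \tag{20}$$
So $\hat x_n$ is the unique minimizer of $w_n\varphi(x,a_n)+\lambda x$. We claim that, uniformly,
$$x_n=\hat x_n+o(1/N),\qquad A_n=(1+o(1))\,\varphi(\hat x_n,a_n)=(1+o(1))\,\ell_nh(z_n). \tag{21}$$

Suppose that (21) fails along a sequence of systems and sources. Testing $x=1/N$ shows $\theta_n=O(1)$, so $Nx_n=O(1)$ by (19). Pass to a subsequence on which
$$Nw_n\to w,\qquad \lambda/N\to\Lambda,\qquad Nx_n\to\xi,\qquad Na_n\to b,$$
where $w,\Lambda\in(0,\infty)$, $\xi<\infty$ and $b\in[0,\infty]$.

*Case $b<\infty$.* Whenever $Nx\to\xi'$, the Riemann sums satisfy $\Phi(x,a_n)/N\to\varphi(\xi',b)$. If $\xi'+b>0$, this follows by dominated convergence, using (16) and $(1-ix)^+\le(1-x)^i\le e^{-ix}$. If $\xi'=b=0$, the limit is $\infty$ by Fatou's lemma.

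By (19), $\xi$ therefore minimizes $w\varphi(\cdot,b)+\Lambda(\cdot)$, and $A_n/N\to\varphi(\xi,b)>0$. Uniqueness of the minimizer and continuity of $d$ and $h$ give (21) along the subsequence.

*Case $b=\infty$.* Eventually $\hat x_n=0$ and $\ell_nh(z_n)=2/a_n$. Since $\theta_n\le2w_n/a_n=o(1)$, (19) gives $x_n=o(1/N)$. By (6),
$$\frac2{a_n}\ge A_n\ge\Phi(x_n,a_n)\ge\frac2{a_n}-\frac{3x_n}{a_n^2}=(1-o(1))\frac2{a_n}.$$

Both cases contradict the choice of the sequence, so (21) holds. In particular,
$$\sum_n\hat x_n=1+o(1). \tag{22}$$

**Step 4: One source hardly changes the multiplier.** Let $D(\lambda)=\sum_n\hat x_n$, viewed as a function of $\lambda$ for fixed weights and rates. By Lemma 1,
$$\sqrt\lambda\,D(\lambda)=\sum_n\sqrt{\gamma w_n}\;d\big(a_n\sqrt{\gamma\lambda/w_n}\big)$$
is nonincreasing in $\lambda$.

Let $\lambda'$ belong to a $K$-regular system that differs in one dedicated rate. Each term of $D(\lambda')$ is $O(1/N)$ in either system. Applying (22) to both systems therefore gives $D(\lambda)=1+o(1)$ and $D(\lambda')=1+o(1)$. The monotonicity above then forces
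$$\lambda'=(1+o(1))\lambda. \tag{23}$$

Apply (21) and (23) to the system with $a_n=0$. Since $h(0)=1$, we get $A_n^0=(1+o(1))\ell_n$. The functions $d$ and $h$ are continuous, $h$ is positive, and beyond $z_*$ they equal $0$ and $2/z$. Hence $\ell_n$ may be replaced by $A_n^0$ in (21), uniformly. ∎

## Appendix D: Proof of Theorem 3

**Part (a).** Let $\lambda$ and $\ell_n$ belong to the equilibrium profile. Put $z_n=a_n\ell_n$, where $a_n$ is the rate of the server when it is on.

By (21) and (23), the two choices of source-$n$ give it AoI $(1+o(1))\ell_n$ and $(1+o(1))\ell_nh(z_n)$. Let $f(z)=\min\{1,h(z)\}=\min\{1,2/z\}$. The weighted AoI at equilibrium is then
$$J_{\rm eq}=(1+o(1))\sum_nw_n\ell_nf(z_n).$$

Fix $\varepsilon>0$. For large $N$, every source with $z_n>2+\varepsilon$ is on and has $\hat x_n=0$. Every other source has $\lambda\hat x_n\le w_n\ell_n$. By (22),
$$\lambda\le\sum_{n:\,z_n\le2+\varepsilon}w_n\ell_n+o(N). \tag{24}$$

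Define
$$\beta=-\partial_d\,\varphi(\gamma d,2)\big|_{d=1}>0,\qquad \psi(z)=\min_{d\ge0}\{\varphi(\gamma d,z)+\beta d\}.$$
By convexity, $\psi(2)=1/R+\beta$. The function $\psi$ is nonincreasing. By homogeneity, $z\psi(z)=\min_d\{\varphi(\gamma d,1)+\beta z^2d\}$ is nondecreasing. Hence $\psi(z)\ge(1/R+\beta)f(z)$, and so
$$\psi(z)-\beta\,\mathbf 1_{\{z\le2+\varepsilon\}}\ge f(z)/R-\beta\varepsilon/2. \tag{25}$$

Now apply (21) and (22) to the all-on profile. They provide numbers $\tilde x_n\ge0$ with sum $1+o(1)$ such that $J_{\rm on}=\sum_nw_n\varphi(\tilde x_n,a_n)+o(N)$. By (20),
$$w_n\varphi(\tilde x_n,a_n)+\beta\lambda\tilde x_n\ge w_n\ell_n\psi(z_n).$$
Summing and using (24) and (25), we obtain
$$J_{\rm on}\ge J_{\rm eq}/R-C\varepsilon N-o(N).$$
At least half of the sources have $a_n\le2K/N$, so $J_{\rm on}\ge cN$ by (21). Since $\varepsilon$ is arbitrary, (a) follows.

The values in Table I come from $\varphi(1,2)=5/9$ for PS and $\varphi(1/2,2)=P(4)/2=(5+7e^{-4})/8$ for CS.

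**Part (b).** In any profile, the numbers $\ell_n$ have a common value $\ell=\Theta(N)$. Since $d\le1$, (22) gives $\ell\le(1+o(1))\gamma N$. For large $N$, $a_n\ell$ thus lies in a fixed compact subset of $(0,2)$, on which $h$ is bounded below by a constant greater than one. By (21) and (23), switching off is strictly better in every profile.

When all servers are off, or all are on, symmetry and (22) give $\hat x_n\sim1/N$. By (21), each AoI is then asymptotic to $\gamma N$ and $\gamma N\varphi(\gamma,z)$, respectively. ∎

## Appendix E: Proof of Theorem 4

**Part (a).** We can write
$$G=\frac{(1+2a)y+a(1+a)}{(1+a)\sqrt{1+2a}\;y^2}.$$
At fixed $x$,
$$\partial_a\ln G=\frac{2y+2(1+2a)}{(1+2a)y+a(1+a)}-\frac1{1+a}-\frac1{1+2a}-\frac2y\le\frac1{1+2a}-\frac1{1+a}\le0 .$$
Thus $G$ is nonincreasing in both arguments. The argument of (14), applied to (13), gives $\nu'\le\nu$ after the increase.

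If $x_n>0$, then
$$A_n'\le\alpha_n'+\nu'\sqrt{\alpha_n'/w_n}\le\alpha_n+\nu\sqrt{\alpha_n/w_n}=A_n .$$
If $x_n=0$, then $A_n'\le2/a_n'\le A_n$.

**Part (b).** Let $H=\Phi_P-\alpha=\sqrt\alpha\,G$. Write $H_n$ and $H_n^*$ for its values at the monotone shares $x_n$ and the optimal shares $x_n^*$. By (9),
$$\partial_x(1/H)=\frac{M}{\alpha G^2}\in\Big[\frac3{4\alpha},\frac1\alpha\Big].$$
Hence there are numbers $\eta_n\in[1,4/3]$ with
$$x_n^*-x_n=\eta_n\alpha_n\big(1/H_n^*-1/H_n\big).$$

By (13), $\alpha_n\ge w_nH_n^2/\nu^2$, with equality if $x_n>0$. If $x_n=0$, then $1/H_n^*-1/H_n\ge0$. Summing over $n$ therefore gives
$$\sum_n\eta_nw_nH_n\big(H_n/H_n^*-1\big)\le0 .$$

Let $\mathbb E$ denote the average over $n$ with weights proportional to $w_nH_n$, and put $X_n=H_n^*/H_n$. The last inequality says that $\mathbb E[\eta/X]\le\mathbb E\eta$. By the Cauchy–Schwarz inequality,
$$(\mathbb E\sqrt\eta)^2\le\mathbb EX\cdot\mathbb E[\eta/X]\le\mathbb EX\cdot\mathbb E\eta .$$

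We finish as in the proof of Kantorovich's inequality. With $\kappa=2/\sqrt3$, we have $(\sqrt\eta-1)(\kappa-\sqrt\eta)\ge0$. Thus
$$(1+\kappa)\,\mathbb E\sqrt\eta\ge\mathbb E\eta+\kappa\ge2\sqrt{\kappa\,\mathbb E\eta}.$$
It follows that
$$\frac{\sum_nw_nH_n}{\sum_nw_nH_n^*}=\frac1{\mathbb EX}\le\frac{(1+\kappa)^2}{4\kappa}=\frac12+\frac7{8\sqrt3}.$$
Adding $\sum_nw_n\alpha_n$ to the numerator and the denominator preserves the bound. ∎

## References

[1] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Scheduling policies in a multi-source status update system with dedicated and shared servers," arXiv:2410.21246, 2024.

[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, 2021.

[3] C. Kam, S. Kompella, G. D. Nguyen, and A. Ephremides, "Effect of message transmission path diversity on status age," *IEEE Trans. Inf. Theory*, 2016.

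[4] Z. Chen et al., "Analysis of age of information in dual updating systems," *IEEE Trans. Wireless Commun.*, 2023.

[5] L. Rossi, L. Badia, and A. Munari, "Age of information in queueing systems with merging server streams," arXiv:2610.09632, 2026.

[6] M. Fidler, J. P. Champati, J. Widmer, and M. Noroozi, "Statistical age-of-information bounds for parallel systems: When do independent channels make a difference?" *IEEE J. Sel. Areas Inf. Theory*, 2023.

[7] E. O. Gamgam, N. Akar, and S. Ulukus, "Minimizing age of information with generate at will status updates and age-agnostic cyclic scheduling," arXiv:2311.18791, 2023.

[8] N. Akar, S. Liyanaarachchi, and S. Ulukus, "Scalable cyclic schedulers for age of information optimization in large-scale status update systems," arXiv:2401.04904, 2024.

[9] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.*, 2002.

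[10] C. Kenyon, N. Schabanel, and N. Young, "Polynomial-time approximation scheme for data broadcast," in *ACM STOC*, 2000.

[11] R. Kleinberg and N. Immorlica, "Recharging bandits," in *IEEE FOCS*, 2018.

[12] S. Hao and L. Duan, "Regulating competition in age of information under network externalities," arXiv:1904.01841, 2019.

[13] V. Kavitha, E. Altman, and I. Saha, "Controlling packet drops to improve freshness of information," arXiv:1807.09325, 2018.

[14] S. Aggarwal, M. A. uz Zaman, M. Bastopcu, S. Ulukus, and T. Başar, "A mean field game model for timely computation in edge computing systems," preprint, 2024.

[15] D. Braess, "Über ein Paradoxon aus der Verkehrsplanung," *Unternehmensforschung*, 1968.

[16] K. J. Arrow, "A utilitarian approach to the concept of equality in public expenditures," *Quart. J. Econ.*, 1971.

[17] R. J. Aumann and B. Peleg, "A note on Gale's example," *J. Math. Econ.*, 1974.

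[18] A. Postlewaite, "Manipulation via endowments," *Rev. Econ. Stud.*, 1979.

[19] E. Kalai, "Proportional solutions to bargaining situations: Interpersonal utility comparisons," *Econometrica*, 1977.
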